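# The Large-Sample Limit of Convex Clustering in Kernel Spaces: Scalar Reduction, Filled Level Sets and a Sharp Recovery Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernelized convex clustering (KCC) is designed to find non-convex clusters, but its existing theory does not say which clusters it finds. We answer this for samples from any uniformly continuous density $f$ on $\mathbb R^d$, when the fusion weights are Gaussian and the Gaussian kernel is narrow relative to them. The tuning parameter acts as a density level $t$. The clusters converge to the components of a *filled level set*: the set $\{f\ge t\}$ together with every hole in which $f$ never falls below $t/\sqrt2$. Hence density clusters of any shape are recovered exactly if every valley between them drops by a factor greater than $\sqrt2$, and no tuning parameter recovers them if some valley drops by less. With the same weights, ordinary convex clustering can fail at any contrast. We also find the limit when centroids are merged up to a small tolerance. It is governed by an explicit weighted distance, and interpolates between filled level sets and Hartigan's cluster tree. The proofs rest on a deterministic finite sample reduction of KCC to a convex problem with one scalar unknown per observation.

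## 1 Introduction

Convex clustering gives every observation its own centroid and makes centroids coincide through a fusion penalty (Hocking et al., 2011; Chi and Lange, 2015). Its kernelized form maps the data $X_1,\dots,X_n\in\mathbb R^d$ into a Hilbert space $\mathcal H$ by a feature map $\phi$, and solves

$$\min_{u_1,\dots,u_n\in\mathcal H}\ \frac12\sum_{i}\|\phi(X_i)-u_i\|^2+\gamma\sum_{i<j}w_{ij}\|u_i-u_j\|.\tag{1}$$

The minimiser is unique, and observations with equal centroids form a cluster. The choice $\phi(x)=x$ gives ordinary convex clustering.

The ordinary method is best understood for uniform weights. Radchenko and Mukherjee (2017) and Dunlap and Mourrat (2024) study its population versions, and Jiang et al. (2020) treat Gaussian mixtures. Its clusters then lie in disjoint balls (Nguyen and Mamitsuka, 2021), so one cluster cannot surround another.

For non-uniform weights, Sun et al. (2021) give sufficient conditions for recovery, Chi and Steinerberger (2019) design weights that reproduce a prescribed tree, and Rosen and Xu (2026) bound the centroid error. Dunlap and Mourrat (2022) obtain mean square guarantees with local weights, for clusters with disjoint, effectively star-shaped supports. Jiang et al. (2023) first re-embed the data using a shortest path metric. These results give conditions for success. They do not identify the limiting partition for a general density.

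Problem (1) appears in Zhu et al. (2014) and was developed by Pan et al. (2025). The latter reduce it to a finite-dimensional problem, bound the centroid error under an additive noise model in $\mathcal H$, and report that it separates blobs from a surrounding ring. They leave cluster recovery open. Links between narrow kernels and density are known for kernel $k$-means (Marin et al., 2017) and spectral clustering (Hofmeyr, 2018). One might therefore expect KCC to estimate the level set components of Hartigan (1981), as robust single linkage does (Chaudhuri and Dasgupta, 2010). Its exact clusters turn out to have a different limit.

**Contribution.**

1. We reduce (1), deterministically and with explicit error, to a scalar convex problem that obeys a comparison principle (Theorem 1).
2. We identify the limiting clusters for every uniformly continuous density, both for exact fusion and for fusion up to a tolerance (Theorem 2).
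3. We show that the threshold for exact recovery is a density contrast of $\sqrt2$, in every dimension and for every shape (Theorem 3). A fixed feature map has no such threshold (Proposition 1).

All proofs are in the Appendix.

## 2 Proposed Framework

### 2.1 A Motivating Example

Consider a blob inside a ring, and add background noise between them. Suppose the blob and the ring are the components of $\{f\ge\ell\}$, and that the density between them falls to a minimum of $\beta\ell$. There is now no empty gap for the weights to exploit.

Our results show that KCC separates the two clusters exactly if $\beta<1/\sqrt2$, however narrow the valley. If $\beta>1/\sqrt2$, the blob fuses with part of the ring before the ring is complete, and no $\gamma$ works. Merging centroids that agree to within $n^{-2}$ restores recovery for every $\beta<1$.

### 2.2 Problem Formulation

Let $X_1,X_2,\dots$ be i.i.d. with a uniformly continuous density $f$ on $\mathbb R^d$. Such a density is bounded and vanishes at infinity. Write $\phi_i=\phi(X_i)$, and let $u_1,\dots,u_n$ minimise (1). The kernel and weights have the form used by Pan et al. (2025):

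$$K_{ij}=\langle\phi_i,\phi_j\rangle=e^{-|X_i-X_j|^2/2h^2},\qquad w_{ij}=\iota_{ij}\,e^{-|X_i-X_j|^2/2\varepsilon^2}\ \ (i\ne j),\qquad w_{ii}=0 .$$

The deterministic bandwidths $h=h_n$ and $\varepsilon=\varepsilon_n$ satisfy

$$\varepsilon\log n\to0,\qquad n\varepsilon^{2d}/\log n\to\infty,\qquad h/\varepsilon^2\to0.\tag{2}$$

The mask $\iota_{ij}=\iota_{ji}\in[0,1]$ may depend on the data. We require that $\iota_{ij}=1$ when $|X_i-X_j|\le\bar R_n\varepsilon$, for some deterministic $\bar R_n\to\infty$. This allows no masking at all. Almost surely for large $n$, it also allows the symmetrised $k$-nearest neighbour mask with $k/(n\varepsilon^d)\to\infty$.

We index the solution path by a level $t>0$:

$$\gamma_n(t)=\frac{2}{t\,n\,(2\pi\varepsilon^2)^{d/2}}.$$

In practice, clusters are read off by merging nearby centroids. Fix a tolerance $\eta=\eta_n$ with

$$0\le\eta\le n^{-2},\qquad \varepsilon\log(1/\eta)\to a\in[0,\infty].\tag{3}$$

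A *cluster* is a connected component of the graph joining $i$ and $j$ when $\|u_i-u_j\|\le\eta$. Exact fusion, $\eta=0$, has $a=\infty$. The choice $\eta=n^{-2}$ has $a=0$.

### 2.3 Towards a Scalar Problem

Put $\alpha(s,s')=s/\sqrt{s^2+s'^2}$. For $s\in[0,\infty)^n$ with $s_i>0$, define

$$\mathcal A_i(s)=s_i+\gamma\sum_jw_{ij}\,\alpha(s_i,s_j).$$

The following informal calculation explains the constants. If the features were orthonormal and $u_i=s_i\phi_i$, minimising (1) over $s$ would give $\mathcal A_i(s)=1$. At $\gamma=\gamma_n(t)$ we have $\gamma\sum_jw_{ij}\approx2f(X_i)/t$. A slowly varying solution is thus $s\approx1-\sqrt2f/t$, which reaches zero at $f=t/\sqrt2$.

Beyond that level, $s$ can decay exponentially instead of vanishing. Let $G\sim N(0,I_d)$, and for $p\ge0$ set

$$\Psi(p)=2\,\mathbb E\,\alpha(1,e^{pG_1})=\mathbb E\sqrt{1+\operatorname{sech}(pG_1)}.$$

The second expression follows by averaging over the sign of $G_1$. It shows that $\Psi$ is continuous and decreases strictly from $\sqrt2$ to $1$. A small profile $e^{-px_1/\varepsilon}$ balances the equation when $(f/t)\Psi(p)=1$, and this is possible until $f$ reaches $t$.

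### 2.4 A Perspective from Density Level Sets

Define $\kappa(r)=0$ for $r\le1/\sqrt2$, $\kappa(r)=\Psi^{-1}(1/r)$ for $1/\sqrt2<r<1$, and $\kappa(r)=\infty$ for $r\ge1$. Let

$$S_t(x)=\inf_\Gamma\int_\Gamma\kappa(f/t),\qquad L_t=L^a_t=\{x: f(x)\ge t/\sqrt2,\ S_t(x)\ge a\}.$$

The integral is with respect to arc length. The infimum runs over polygonal paths inside $\{f<t\}$ from $x$ to $\{f<t/\sqrt2\}$, with $\inf\emptyset=\infty$.

The open set $U_t=\{S_t<\infty\}$ is the union of the components of $\{f<t\}$ that meet $\{f<t/\sqrt2\}$, and $S_t$ is continuous on it. Hence $L_t$ is compact. It shrinks as $t$ grows. The two extreme cases are

$$L^\infty_t=\{f\ge t\}\cup\bigcup\big\{\text{components } O\text{ of }\{f<t\}:\ \inf\nolimits_Of\ge t/\sqrt2\big\},\qquad L^0_t=\{f\ge t/\sqrt2\}.$$

We call $L_t^\infty$ the *filled level set*.

## 3 Theoretical Properties

The first result is deterministic. It applies to any kernel with $K_{ii}=1$ and $K_{ij}\ge0$, and any symmetric weights in $[0,1]$.

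Choose neighbourhoods $B_i\subset\{1,\dots,n\}$ such that $i\in B_i$, and $j\in B_i$ if and only if $i\in B_j$. Let $N_i=\bigcup_{j\in B_i}B_j$. Suppose $w_{jk}\ge w_0\in(0,1]$ whenever $j\neq k$ lie in a common $N_i$. Set

$$F=\Big(\sum_{i,j}K_{ij}\Big)^{1/2},\qquad\zeta=\sqrt{\gamma F/w_0},\qquad\xi=\gamma\max_i\sum_{j\notin B_i}w_{ij},\qquad\delta=25\zeta+2\xi.$$

We measure each centroid against a regularised median of its neighbours:

$$m_i\in\operatorname*{argmin}_{m\in\mathcal H}\Big\{\gamma\sum_{j\in N_i}\|u_j-m\|+\zeta\|m\|\Big\},\qquad s_i=\|u_i-m_i\|.$$

Projection onto $\operatorname{conv}\{0,u_1,\dots,u_n\}$ does not increase this objective, so we take $m_i$ in that set.

**Theorem 1 (Scalar reduction).** *For every $\gamma>0$ the following hold.*

1. *$\|m_i\|\le\zeta$. If $s_i>0$, then $|\mathcal A_i(s)-1|\le\delta$ and $\|(u_i-m_i)/s_i-\phi_i\|\le2\delta$.*
2. *On $Z=\{i:s_i=0\}$ there are $b_{ij}\ge0$ with $b_{ij}^2+b_{ji}^2\le1$ and $\gamma\sum_{j\in Z}w_{ij}b_{ij}\ge1-\delta$ for all $i\in Z$.*
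3. *If $\gamma|B_i|\ge24\zeta$, then $\|u_i-u_j\|\le3\max_{k\in B_i}s_k$ for all $j\in B_i$.*
4. *If $s_i>0$, at most $8\zeta/\gamma$ indices $j\in B_i$ satisfy $\|u_i-u_j\|\le s_i/3$.*

**Remark 1.** When $\delta<1$, parts 1 and 2 give the optimality conditions of a scalar problem, after scaling down the $b_{ij}$ to get equality. That is, $s$ exactly minimises

$$\frac12\sum_i(y_i-s_i)^2+\gamma\sum_{i<j}w_{ij}\sqrt{s_i^2+s_j^2}$$

for some $y$ with $\max_i|y_i-1|\le\delta$. The error lies in the data of this problem rather than in its solution. This is why the reduction can distinguish exponentially small distances from zero.

We now return to the setting of Section 2.2.

**Theorem 2 (Limiting clusters).** *Assume (2) and (3), and fix $0<t_-<t_1\le t_2<t_+$. Almost surely, the following hold for all large $n$.*

**(a)** *For every $\gamma\ge\gamma_n(t_2)$, we have $\|u_i-u_j\|\le\eta$ whenever $X_i$ and $X_j$ lie in the same component of $L_{t_+}$.*

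**(b)** *For every $\gamma\in[\gamma_n(t_2),\gamma_n(t_1)]$, each cluster that meets $L_{t_+}$ is contained in one component of $L_{t_-}$.*

**(c)** *Uniformly over $\gamma\le\gamma_n(t_1)$ and over clusters, a cluster has $o(n)$ points outside $L_{t_1}$.*

*Moreover, for fixed $t>0$ and $\gamma=\gamma_n(t)$, almost surely*

$$\max_i\big\|u_i-(1-\sqrt2f(X_i)/t)_+\,\phi_i\big\|\to0.\tag{4}$$

**Corollary 1.** *Partition the sample by the components of $L_t$, treating points outside $L_t$ as singletons. For all but countably many $t$, the fraction of pairs on which this partition and the KCC partition at $\gamma_n(t)$ disagree tends to zero almost surely.*

**Remark 2.** By (4), the centroids of all the large clusters tend to the same vector, namely zero. A bound showing only that the centroid error vanishes therefore cannot distinguish these clusters.

**Remark 3.** The closest precedent for $L_t^\infty$ is the limit of the $k$-cores of random geometric graphs (Aamari et al., 2021, Lemma 5.8). Holes are filled there too, with $2$ in place of $\sqrt2$. In both settings, a boundary point can rely on only half of its neighbours. Our use of exponential barriers to obtain a distance function follows the PDE approach to small noise asymptotics (Evans and Ishii, 1985).

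## 4 Consequences for Cluster Recovery

We say that KCC *recovers* a family of disjoint sets if the sample points of each set lie in a single cluster, and different sets receive different clusters.

### 4.1 A Sharp Threshold

Suppose $f$ is $C^1$, $\ell>0$, and $\nabla f\ne0$ on $\{f=\ell\}$. Let $A_1,\dots,A_M$, with $M\ge2$, be the components of $\{f\ge\ell\}$. A *valley* is a component of $\{f<\ell\}$ whose boundary meets at least two of them. Put

$$\beta=\max_{\text{valleys }O}\ \inf_O f/\ell .$$

**Theorem 3.** *Assume (2).*

1. *If $\eta=0$ and $\beta<1/\sqrt2$, there is a $t$ such that, almost surely for large $n$, KCC recovers $A_1,\dots,A_M$ at $\gamma_n(t)$.*
2. *If $\eta=0$ and $\beta>1/\sqrt2$, then almost surely for large $n$, no $\gamma>0$ recovers them.*
3. *If $\eta=n^{-2}$, the conclusion of part 1 holds for every $\beta$. Indeed, it holds for any finite family of components of $\{f\ge\ell\}$, without smoothness assumptions.*

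An unbounded valley has infimum zero, so only enclosed valleys obstruct exact recovery. For example, a mixture of two spherical Gaussians in dimension $d\ge2$ has no enclosed valley. On the line, every valley is enclosed.

### 4.2 Effect of the Kernel

Part 1 of Theorem 3 does not come from the local weights alone.

**Proposition 1.** *Let $d\ge2$ and $\eta=0$, and keep the weights of Section 2.2. Let $\phi$ be any fixed continuous injective feature map, such as the identity or a Gaussian feature map of fixed bandwidth. For every $\beta\in(0,1)$ there is a smooth compactly supported density as in Section 4.1, with $M=2$ and this value of $\beta$, such that almost surely for large $n$ no $\gamma$ recovers $A_1,A_2$.*

## 5 Conclusion

With a narrow kernel and local Gaussian weights, KCC is a density-based method. Its exact clusters converge to the components of filled level sets, and a polynomially small tolerance turns these into Hartigan's clusters. We do not claim that the bandwidth conditions (2) are the weakest possible. The cases $h\asymp\varepsilon$ and a fixed number of nearest neighbours are not covered.

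## References

Aamari, E., Arias-Castro, E. and Berenfeld, C. (2021). From graph centrality to data depth. arXiv:2105.03122.

Chaudhuri, K. and Dasgupta, S. (2010). Rates of convergence for the cluster tree. *NeurIPS*.

Chi, E. C. and Lange, K. (2015). Splitting methods for convex clustering. *J. Comput. Graph. Statist.* 24.

Chi, E. C. and Steinerberger, S. (2019). Recovering trees with convex clustering. *SIAM J. Math. Data Sci.* 1.

Dunlap, A. and Mourrat, J.-C. (2022). Local versions of sum-of-norms clustering. *SIAM J. Math. Data Sci.* 4.

Dunlap, A. and Mourrat, J.-C. (2024). Sum-of-norms clustering does not separate nearby balls. *JMLR* 25.

Evans, L. C. and Ishii, H. (1985). A PDE approach to some asymptotic problems concerning random differential equations with small noise intensities. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 2.

Hartigan, J. A. (1981). Consistency of single linkage for high-density clusters. *JASA* 76.

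Hocking, T. D., Joulin, A., Bach, F. and Vert, J.-P. (2011). Clusterpath: an algorithm for clustering using convex fusion penalties. *ICML*.

Hofmeyr, D. P. (2018). Connecting spectral clustering to maximum margins and level sets. arXiv:1812.06397.

Jiang, T., Tan, S. and Vavasis, S. (2023). Re-embedding data to strengthen recovery guarantees of clustering. arXiv:2301.10901.

Jiang, T., Vavasis, S. and Zhai, C. W. (2020). Recovery of a mixture of Gaussians by sum-of-norms clustering. *JMLR* 21.

Marin, D., Tang, M., Ben Ayed, I. and Boykov, Y. (2017). Kernel clustering: density biases and solutions. arXiv:1705.05950.

Nguyen, C. H. and Mamitsuka, H. (2021). On convex clustering solutions. arXiv:2105.08348.

Pan, S., Bose, K., Paul, D., Chakraborty, S. and Das, S. (2025). A new framework for convex clustering in kernel spaces: finite sample bounds, consistency and performance insights. arXiv:2511.05159.

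Radchenko, P. and Mukherjee, G. (2017). Convex clustering via $\ell_1$ fusion penalization. *JRSS B* 79.

Rosen, S. and Xu, J. (2026). Affinity graph connectivity in convex clustering. arXiv:2605.24673.

Sun, D., Toh, K.-C. and Yuan, Y. (2021). Convex clustering: model, theoretical guarantee and efficient algorithm. *JMLR* 22.

Zhu, C., Xu, H., Leng, C. and Yan, S. (2014). Convex optimization procedure for clustering: theoretical revisit. *NeurIPS*.

# Appendix

## A Optimality Conditions

The subgradient conditions for (1) give vectors $q_{ij}=-q_{ji}$ with $\|q_{ij}\|\le1$, equal to $(u_i-u_j)/\|u_i-u_j\|$ when $u_i\ne u_j$, such that

$$\phi_i-u_i=\gamma\sum_jw_{ij}q_{ij}.\tag{5}$$

**Lemma 1.** *For $\theta\in\mathcal H$, let $g_i=\langle u_i,\theta\rangle$ and $\psi_i=\langle\phi_i,\theta\rangle$.*

*(a) We have $\sum g_i=\sum\psi_i$ and $\sum(g_i)_\pm\le\sum(\psi_i)_\pm$. The maximum of $g$ is attained at an index with $\psi_i\ge g_i$. Consequently every $u_i$ lies in $\operatorname{conv}\{\phi_1,\dots,\phi_n\}$.*

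*(b) If all $K_{ij}\ge0$ and $\|\theta\|=1$, then $\sum|\psi_i|\le F$, and for every real $b$,*

$$\gamma\sum_{g_i>b\ge g_j}w_{ij}\frac{g_i-g_j}{\|u_i-u_j\|}\le F.\tag{6}$$

*Proof.* Pair (5) with $\theta$ and sum over $\{g_i>b\}$. Internal terms cancel, so $\sum_{g_i>b}(\psi_i-g_i)$ equals the left side of (6), which is non-negative. For (a), take $b$ below $\min g$, then $b=0$ with $\pm\theta$, then $b$ just below $\max g$. The convex hull statement follows by separation.

For (b), suitable signs give $\sum|\psi_i|\le\|\sum\pm\phi_i\|\le F$. Also $\sum_{g_i>b}(\psi_i-g_i)\le\sum(\psi_i)_++\sum(g_i)_-\le\sum|\psi_i|$. ∎

In particular $\|u_i\|\le1$ and $s_i\le2$ when $K_{ii}=1$.

## B Consequences of the Assumptions

Throughout, $c$ and $C$ are positive constants independent of $n$, and "eventually" means almost surely for all large $n$. Expectations are over $G\sim N(0,I_d)$.

For any deterministic measurable functions $b_n:\mathbb R^{2d}\to[0,1]$, almost surely

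$$\max_i\Big|\gamma_n(t)\sum_jw_{ij}b_n(X_i,X_j)-\frac{2f(X_i)}t\,\mathbb E\,b_n(X_i,X_i+\varepsilon G)\Big|\to0.\tag{7}$$

To see this, first ignore the mask and condition on $X_i$. The conditional mean is as stated up to a uniform $o(1)$, by uniform continuity of $f$. By Bernstein's inequality, a fixed deviation has probability at most $2e^{-cn\varepsilon^d}$, and $n\varepsilon^d\ge\sqrt n$ for large $n$. A union bound and the Borel–Cantelli lemma give (7). Applying this to the indicator of $|x-y|>\bar R_n\varepsilon$ shows that the mask changes the sum by $o(1)$.

The same concentration argument gives, eventually,

$$K_*:=\max_k\sum_lK_{kl}\le C(nh^d+\log n).\tag{8}$$

Likewise, every ball of radius $\varepsilon$ eventually contains at most $Cn\varepsilon^d$ sample points. Fix a compact subset of $\{f>0\}$. Chernoff bounds on a grid show that, eventually, every ball of radius $\varepsilon/4$ centred in it contains at least $cn\varepsilon^d$ points, and every such ball of a fixed radius contains at least $cn$ points.

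Since $F^2\le nK_*$, condition (2) gives

$$\gamma_n(t)F\le C\varepsilon^{-d}(h^d+n^{-1}\log n)^{1/2}\to0.$$

Choose $R_n\to\infty$ so slowly that this bound times $e^{8R_n^2}$ still tends to zero, $R_n\varepsilon\to0$, and $4R_n\le\bar R_n$. We apply Theorem 1 with

$$B_i=\{j:|X_i-X_j|\le R_n\varepsilon\},\qquad w_0=e^{-8R_n^2}.$$

Using (7) to bound $\xi$, we obtain, for each fixed $t$ and uniformly in $\gamma$,

$$\zeta\le\delta=o(1)\max\{1,\gamma/\gamma_n(t)\}.\tag{9}$$

## C Theoretical Proofs

### C.1 Proof of Theorem 1

Let $e_{ij}$ be the unit vector in the direction of $u_j-m_i$, or zero if $u_j=m_i$. Fix $i$ and write $r_j=\|u_j-m_i\|$.

**The directions are incoherent.** We claim that for every unit vector $\theta$,

$$\gamma\sum_{j\in N_i}|\langle e_{ij},\theta\rangle|\le4\zeta.\tag{10}$$

Put $\rho_j=\langle e_{ij},\theta\rangle$, $P_\pm=\gamma\sum_{j\in N_i}(\rho_j)_\pm$ and $P_0=\gamma\,\#\{j\in N_i:r_j=0\}$. Moving $m_i$ in direction $\theta$ cannot decrease its objective, so $P_+\le P_-+P_0+\zeta$.

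If $\rho_j>0>\rho_k$, then

$$\frac{\langle u_j-u_k,\theta\rangle}{\|u_j-u_k\|}\ge\frac{\rho_jr_j+|\rho_k|r_k}{r_j+r_k}\ge\rho_j|\rho_k|.$$

If $\rho_j>0$ and $r_k=0$, the same quotient equals $\rho_j$. Inequality (6) at $b=\langle m_i,\theta\rangle$ therefore gives $P_+(P_-+P_0)\le\gamma F/w_0=\zeta^2$. Hence $P_+(P_+-\zeta)\le\zeta^2$, and $P_+\le2\zeta$. Replacing $\theta$ by $-\theta$ proves (10).

**The medians are small.** If $m_i\ne0$, take $\theta=m_i/\|m_i\|$. Moving $m_i$ towards the origin gives $P_++P_0\ge\zeta$. So at least $\zeta/\gamma$ indices satisfy $\langle u_j,\theta\rangle\ge\|m_i\|$. By Lemma 1, $\sum_j\langle u_j,\theta\rangle_+\le F$. Thus $\|m_i\|\le\gamma F/\zeta\le\zeta$.

**Neighbouring medians agree.** Let $\Delta=\max_{l\in B_i}\|m_l-m_i\|$, so that $|s_j-r_j|\le\Delta$ for $j\in B_i$. Suppose $\Delta>0$, let $l$ attain the maximum, and put $\theta=(m_l-m_i)/\Delta$. For $j\in B_i\subset N_i\cap N_l$,

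$$\Delta=\langle u_j-m_i,\theta\rangle-\langle u_j-m_l,\theta\rangle\le(r_j+\Delta)\big(|\langle e_{ij},\theta\rangle|+|\langle e_{lj},\theta\rangle|\big).$$

Applying (10) at $i$ and at $l$ gives

$$\gamma\sum_{j\in B_i}\frac{\Delta}{r_j+\Delta}\le8\zeta.\tag{11}$$

When $\Delta=0$ we read each summand as zero.

**Part 1.** Let $s_i>0$ and $\theta=e_{ii}$. For $j\in B_i$, put $\nu_j=\sqrt{s_i^2+r_j^2}$ and $\rho_j=\langle e_{ij},\theta\rangle$. Then $u_i-u_j=s_i\theta-r_je_{ij}$ has squared norm $\nu_j^2-2s_ir_j\rho_j$. It follows, also when $u_i=u_j$, that

$$\Big\|q_{ij}-\alpha(s_i,r_j)\theta+\frac{r_j}{\nu_j}e_{ij}\Big\|\le\Big|1-\frac{\|u_i-u_j\|}{\nu_j}\Big|\le|\rho_j|.$$

After multiplying by $\gamma w_{ij}$ and summing over $B_i$, these errors total at most $4\zeta$ by (10). Testing against unit vectors, (10) also gives $\|\gamma\sum_{j\in B_i}w_{ij}(r_j/\nu_j)e_{ij}\|\le4\zeta$.

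For $0\le r<r'$ we have $(r/r')\alpha(s_i,r)\le\alpha(s_i,r')\le\alpha(s_i,r)$. Therefore

$$|\alpha(s_i,r_j)-\alpha(s_i,s_j)|\le\frac{2\Delta}{r_j+\Delta},$$

and replacing $r_j$ by $s_j$ costs at most $16\zeta$ by (11). Indices outside $B_i$ cost at most $2\xi$, and $m_i$ costs at most $\zeta$. So (5) yields $\|\phi_i-\mathcal A_i(s)\theta\|\le\delta$. Both claims follow, since $\phi_i$ and $\theta$ are unit vectors.

**Part 2.** Set $b_{ij}=\langle q_{ij},\phi_i\rangle_+$. Since $K_{ij}\ge0$,

$$b_{ij}^2+b_{ji}^2=\langle q_{ij},b_{ij}\phi_i-b_{ji}\phi_j\rangle\le(b_{ij}^2+b_{ji}^2)^{1/2},$$

so $b_{ij}^2+b_{ji}^2\le1$. For $i\in Z$ we have $u_i=m_i$, and (5) gives $1-\zeta\le\gamma\sum_jw_{ij}b_{ij}$. The indices $j\notin Z$ are of three kinds:

- Those outside $B_i$ contribute at most $\xi$.
- Those in $B_i$ with $r_j>0$ have $q_{ij}=-e_{ij}$, and contribute at most $4\zeta$ by (10).
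- Those in $B_i$ with $r_j=0<s_j$ force $\Delta>0$, and contribute at most $8\zeta$ by (11).

The indices in $Z$ thus contribute at least $1-\delta$.

**Part 3.** If $\Delta>0$, then by (11) some $k\in B_i$ has $\Delta/(r_k+\Delta)\le1/3$, so $s_k\ge r_k-\Delta\ge\Delta$. Now use $\|u_i-u_j\|\le s_i+s_j+\Delta$.

**Part 4.** Each such $j$ has $\langle e_{ij},e_{ii}\rangle\ge1/2$. Apply (10). ∎

### C.2 A Comparison Principle

**Lemma 2.** *Let $D\subset\{1,\dots,n\}$, and let $\tau\in[0,\infty)^n$ be positive on $D$.*

*(a) If $i$ maximises $s_j/\tau_j$ over $j\in D$ and $s_i>0$, then $s_i+\gamma\sum_{j\in D}w_{ij}\alpha(\tau_i,\tau_j)\le1+\delta$.*

*(b) If $\tau\le s$ outside $D$ and $\mathcal A_i(\tau)<1-\delta$ on $D$, then $\tau\le s$ everywhere.*

*Proof.* For (a), note that $\alpha(s_i,s_j)\ge\alpha(\tau_i,\tau_j)$ for $j\in D$, and use Theorem 1(1).

For (b), suppose $\lambda=\min_{j\in D}s_j/\tau_j<1$, attained at $i$. Then $s\ge\lambda\tau$ everywhere. If $\lambda>0$, this gives $\mathcal A_i(s)\le\mathcal A_i(\tau)<1-\delta$, contradicting Theorem 1(1).

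If $\lambda=0$, then $Z\cap D\ne\emptyset$, and $\tau=0$ on $Z\setminus D$. Theorem 1(2) and the Cauchy–Schwarz inequality give

$$(1-\delta)\sum_{i\in Z}\tau_i\le\gamma\sum_{\substack{i<j\\ i,j\in Z}}w_{ij}\sqrt{\tau_i^2+\tau_j^2}\le\sum_{i\in Z\cap D}\tau_i\,\mathcal A_i(\tau).$$

This contradicts the hypothesis on $\mathcal A_i(\tau)$. ∎

Below, $\tau_i=\tau(X_i)$ for a deterministic function $\tau$ depending on $n$. If $\gamma\ge\gamma_n(t)$, divide the inequality in (a) by $\gamma/\gamma_n(t)$ and use (9). Uniformly in such $\gamma$, the maximising index satisfies

$$\gamma_n(t)\sum_{j\in D}w_{ij}\alpha(\tau_i,\tau_j)\le1+o(1).\tag{12}$$

### C.3 Geometry of the Limit Sets

**Lemma 3.** *Let $t<t'$. Then $L_{t'}\subset\operatorname{int}L_t$. If $a<\infty$, there is a smooth compactly supported $V\ge0$ with $V>a$ on $L_{t'}$ and $(f/t)\Psi(|\nabla V|)>1$ on $\operatorname{supp}V$.*

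*Proof.* A point of $\overline{U_t}$ has $f\le t$, so a small ball around it lies in $\{f<t'\}$ and meets $U_t$. Hence $\overline{U_t}\subset U_{t'}$, which settles the case $a=\infty$.

Let $a<\infty$ and choose $t<\ell<\ell'<t'$. Take $b>0$ such that $f$ varies by less than $\frac12\min\{\ell'-\ell,t'-\ell'\}$ over distance $b$. Put

$$\Lambda=\max\{(a+1)/b,\ \kappa(\ell'/t')+1\},\qquad\bar\kappa=\min\{\kappa(f/\ell),\Lambda\}.$$

The function $\bar\kappa$ is continuous and compactly supported. Let $V_0(x)$ be the infimum of $\int_\Gamma\bar\kappa$ over all polygonal paths from $x$ to $\{f<\ell/\sqrt2\}$. Then $V_0$ is Lipschitz, $|\nabla V_0|\le\bar\kappa$ almost everywhere, and $V_0\le S_t$.

Consider such a path from $x\in L_{t'}$. If it meets $\{f\ge\ell'\}$, it then travels a distance $b$ inside $\{f>\ell\}$, at cost at least $a+1$. Otherwise it is admissible for $S_{t'}(x)$, and $\bar\kappa\ge\kappa(f/t')$ along it. On its initial piece of length $b$ we have $f\in[\ell'/\sqrt2,\ell']$, where $\bar\kappa-\kappa(f/t')\ge c$. Its cost is then at least $a+cb$.

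So $V_0>a$ on $L_{t'}$, and continuity of $V_0$ and $f$ gives the inclusion. Finally, $V_0$ is supported in $\{f\ge\ell/\sqrt2\}$, where $(f/t)\Psi(\bar\kappa)\ge\ell/t>1$. A sufficiently fine mollification of $V_0$ is the required $V$. ∎

### C.4 Bounding the Scalars

**Lemma 4.** *Let $t<t'$. Eventually, for all $\gamma\ge\gamma_n(t)$, we have $s_i\le\eta/(3n)$ whenever $X_i\in L_{t'}$.*

*Proof.* **Case $a<\infty$.** Take $V$ from Lemma 3, $\tau=e^{-V/\varepsilon}$ and $D=\{1,\dots,n\}$. Uniformly in $x$,

$$2\,\mathbb E\,\alpha(\tau(x),\tau(x+\varepsilon G))\to\Psi(|\nabla V(x)|).$$

If $\max_i s_i/\tau_i>2$, the maximum is attained in $\operatorname{supp}V$, because $s_i\le2$. Then (7) and Lemma 3 contradict (12). So on $L_{t'}$ we have $s_i\le2e^{-(a+c)/\varepsilon}$. This suffices, since $\eta/(3n)=e^{-(a+o(1))/\varepsilon}$.

**Case $a=\infty$.** Since $f=t'$ on $\partial L_{t'}$, the set $W=L_{t'}\cup\{f>t\}$ is open. Choose $\chi\in C_c^\infty(W)$ equal to $1$ near $L_{t'}$. By Sard's theorem it has a regular value $b\in(0,1)$. On $\Omega=\{\chi>b\}$ define

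$$\tau=\exp\frac1{\varepsilon(\chi-b)},\qquad J_n(x)=\frac{2f(x)}t\,\mathbb E\big[\alpha(\tau(x),\tau(x+\varepsilon G))\,\mathbf 1\{x+\varepsilon G\in\Omega\}\big].$$

We claim that $\liminf_n\inf_\Omega J_n>1$. By compactness, it suffices to consider subsequences of points $x_n\to x\in\overline\Omega\subset W$.

- If $x\in L_{t'}$, then $\tau$ is constant near $x$, and $J_n(x_n)\to\sqrt2f(x)/t\ge t'/t$.
- If $x\in\Omega\setminus L_{t'}$, the limit is at least $f(x)/t>1$, because $\Psi\ge1$.
- If $x\in\partial\Omega$, then $\nabla\chi(x)\ne0$, and the event $\langle G,\nabla\chi(x)\rangle>0$ has probability $1/2$. On this event $y_n=x_n+\varepsilon G$ lies in $\Omega$ for large $n$, and
$$\log\frac{\tau(x_n)}{\tau(y_n)}=\frac{(\chi(y_n)-\chi(x_n))/\varepsilon}{(\chi(x_n)-b)(\chi(y_n)-b)}\to\infty.$$
Fatou's lemma gives $\liminf J_n(x_n)\ge f(x)/t>1$.

Take $D=\{i:X_i\in\Omega\}$. By the claim and (7), inequality (12) fails at every $i\in D$. Hence $s=0$ on $D$. ∎

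**Lemma 5.** *Fix $t>0$. The following hold eventually, for all $\gamma\le\gamma_n(t)$.*

*(a) If $0<\sigma<1-\sqrt2f(z)/t$, then $s_i\ge\sigma$ on a fixed neighbourhood of $z$.*

*(b) If $E$ is a closed set disjoint from $L_t$, then $s_i>cn^2\eta$ for all $X_i\in E$.*

*Proof.* For a ball $B(z,2r)$ and $p\ge0$, define

$$\omega(\rho)=p\rho+\frac{(\rho-r)_+^2}{2r-\rho},\qquad\tau(x)=\sigma\,e^{-\omega(|x-z|)/\varepsilon}\quad(|x-z|<2r),$$

and put $\tau=0$ elsewhere. The function $\omega$ is $C^1$, satisfies $\omega'\ge p$, and has $\omega'\to\infty$ at $2r$. Let $r_0=0$ if $p=0$, and fix any $r_0\in(0,r)$ otherwise. We claim that

$$\limsup_n\ \sup_{r_0\le|x-z|<2r}2\,\mathbb E\,\alpha(\tau(x),\tau(x+\varepsilon G))\le\Psi(p).\tag{13}$$

Again consider $x_n\to x$. If $|x-z|<2r$, then $\omega(|\cdot-z|)$ is $C^1$ near $x$, and the limit is $\Psi(\omega'(|x-z|))\le\Psi(p)$. If $|x-z|=2r$, the integrand tends to zero whenever $\langle G,x-z\rangle<0$. The upper limit is then at most $1\le\Psi(p)$. This proves (13).

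**(a)** Take $p=0$ and $r$ small. By (7), (9) and (13), we have $\mathcal A_i(\tau)<1-\delta$ in $B(z,2r)$. Lemma 2(b) gives $s_i\ge\sigma$ in $B(z,r)$.

**(b)** For $b>0$, call $(z,b)$ *good* if there is a fixed neighbourhood of $z$ on which, eventually, $s_i\ge e^{-b/\varepsilon}$ for all $\gamma\le\gamma_n(t)$. By (a), every $(z,b)$ with $f(z)<t/\sqrt2$ is good.

Suppose $(z,b)$ is good, $\overline B(z,2r)\subset\{f<t\}$, and $p$ exceeds the maximum of $\kappa(f/t)$ on this ball. Then $(f/t)\Psi(p)<1$ on the ball. Use $\tau$ with $\sigma=e^{-b/\varepsilon}=o(1)$, and take $r_0$ so small that $\tau\le s$ in $B(z,r_0)$. By (7) and (13), Lemma 2(b) applies on the annulus $r_0\le|x-z|<2r$. Thus $(x,b')$ is good whenever $|x-z|<r$ and $b'>b+p|x-z|$.

Subdivide an admissible path finely and repeat this step along it. The added costs form Riemann sums for $\int_\Gamma\kappa(f/t)$. So $(x,b)$ is good for every $b>S_t(x)$.

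Now let $x\notin L_t$. If $f(x)<t/\sqrt2$, use (a) and $n^2\eta\le1$. Otherwise choose $b$ with $S_t(x)<b<a$, and note that $e^{-b/\varepsilon}>n^2\eta$ for large $n$. A finite cover handles any bounded part of $E$. For the rest, Theorem 1(1), Theorem 1(2) and (7) give

$$s_i\ge1-\delta-\gamma\sum_jw_{ij}\ge1-2f(X_i)/t-o(1),\tag{14}$$

and $f$ vanishes at infinity. ∎

### C.5 Proof of Theorem 2

Fix $t'\in(t_2,t_+)$.

**Part (a).** Two points of one component of $L_{t_+}$ are joined by a chain in that component with steps at most $\varepsilon/4$. Replace each intermediate point by a sample point within $\varepsilon/4$, and remove loops. The resulting chain has fewer than $n$ steps, each of length at most $\varepsilon$.

For every index $k$ in the chain, the points indexed by $B_k$ lie in $L_{t'}$ by Lemma 3. Also $|B_k|\ge cn\varepsilon^d$, so $\gamma|B_k|\ge24\zeta$ by (9). By Theorem 1(3) and Lemma 4, each step changes the centroid by at most $\eta/n$.

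**Part (b).** By Lemma 3, choose $r>0$ such that the closed $2r$-neighbourhoods of $L_{t_+}$ and $L_{t_1}$ lie in $L_{t'}$ and $L_{t_-}$ respectively. Let $X_j\in L_{t_+}$ and $v=u_j$. All estimates below are uniform in $j$ and $\gamma$.

Let $I$ and $I'$ index the sample points within $r$ and $2r$ of $X_j$. Part (a), with $t'$ in place of $t_+$, gives $\|u_l-v\|\le\eta$ for $l\in I'$. Put

$$\mu=\frac1n\Big\|\sum_{l\in I}\phi_l\Big\|,\qquad\theta=\frac1{n\mu}\sum_{l\in I}\phi_l,\qquad g_l=\langle u_l,\theta\rangle,\qquad\psi_l=\langle\phi_l,\theta\rangle.$$

We have $|I|\ge cn$. The diagonal terms give $(n\mu)^2\ge cn$. Covering the ball by $O(h^{-d})$ cubes of diameter $h$ and using Cauchy–Schwarz gives $(n\mu)^2\ge cn^2h^d$. Therefore

$$\mu\ge c(n^{-1/2}+h^{d/2}),\qquad 0\le\psi_l\le ne^{-r^2/2h^2}=o(n^{-3})\quad(l\notin I').$$

*Step 1: two estimates for $v$.* The mean of $g$ equals the mean of $\psi$, which is at least $\mu$. By Lemma 1(a), $\max g$ is attained in $I'$. Hence $\langle v,\theta\rangle\ge\mu-\eta\ge\mu/2$.

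For any $k$, the numbers $\langle u_l,\phi_k\rangle$ are non-negative and sum to at most $K_*$, again by Lemma 1(a). By (8),

$$0\le\langle v,\phi_k\rangle\le K_*/|I|+\eta=o(\mu).$$

*Step 2: $s_k$ is small wherever $g_k$ is nearly maximal.* Consider

$$\vartheta_1=\theta/4-\phi_k,\qquad\vartheta_2=(4/\mu)\theta+\phi_k.$$

By Step 1, $\langle v,\vartheta_1\rangle\ge\mu/16$ and $\langle v,\vartheta_2\rangle\ge2$. These values exceed $\langle\phi_l,\vartheta_1\rangle$ and $\langle\phi_l,\vartheta_2\rangle$ respectively, for all $l\notin I'$. By Lemma 1(a), both linear functionals attain their maximum over the centroids in $I'$.

The first maximum is positive, and $m_k\in\operatorname{conv}\{0,u_1,\dots,u_n\}$. Hence

$$\langle m_k-v,\vartheta_1\rangle\le2\eta,\qquad\langle u_k-v,\vartheta_2\rangle\le(4/\mu+1)\eta.$$

Add these inequalities, and use $\langle v-m_k,\theta\rangle\le\langle v-u_k,\theta\rangle+s_k$. This gives

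$$\langle u_k-m_k,\phi_k\rangle\le\frac{s_k}4+\Big(\frac4\mu+3\Big)\eta+\Big(\frac4\mu+\frac14\Big)\langle v-u_k,\theta\rangle.$$

By Theorem 1(1), the left side is at least $(1-2\delta)s_k$. So $s_k\le Cn^{3/2}\eta$ on the set

$$T=\{k:g_k\ge\langle v,\theta\rangle-n\eta\},$$

which contains the cluster of $j$. By Lemma 5(b), every point of $T$ lies within $r$ of $L_{t_1}$. This includes the case $\eta=0$, because the inequality in that lemma is strict.

*Step 3: $T$ is connected to $I'$.* Join two points of $T$ if they are within distance $r$. Suppose a component $T'$ of this graph misses $I'$. Pair (5) with $\theta$ and sum over $T'$. Edges leaving $T$ contribute non-negative terms, and edges from $T'$ to $T\setminus T'$ are longer than $r$. Since $g_k\ge\mu/4$ on $T$,

$$\frac\mu4\le\sum_{k\in T'}g_k\le\sum_{k\in T'}\psi_k+\gamma n^2e^{-r^2/2\varepsilon^2}=o(n^{-2}),$$

which is impossible.

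So every point of $T$ is joined to $\overline B(X_j,2r)$ by a polygonal line within $2r$ of $L_{t_1}$. Both the line and the ball lie in $L_{t_-}$. This proves (b).

**Part (c).** Let $t^*=16\|f\|_\infty$. If $\gamma\le\gamma_n(t^*)$, then (5) and (7) give $\|u_i-\phi_i\|\le1/4$. Each cluster then has spatial diameter $O(h)$, so it has $o(n)$ points.

Otherwise, fix a compact set $E$ disjoint from $L_{t_1}$. Suppose a cluster contains $i$ with $X_i\in E$. By Lemma 5(b), $s_i>0$, and all centroids of the cluster lie within $n\eta\le s_i/3$ of $u_i$. By Theorem 1(4), the cluster has at most $8\zeta/\gamma=o(n\varepsilon^d)$ points within $\varepsilon$ of $X_i$.

Covering $E$ by $O(\varepsilon^{-d})$ cubes of diameter $\varepsilon$ shows that the cluster has $o(n)$ points in $E$. We may choose $E$ to carry all but an arbitrarily small part of the probability outside $L_{t_1}$. This proves (c).

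**Formula (4).** For $b>0$, let $\tau=(1-\sqrt2f/t)_++b$. This function is uniformly continuous and bounded away from zero. By (7),

$$\mathcal A_i(\tau)=\tau_i+\sqrt2f(X_i)/t+o(1)\ge1+b-o(1).$$

Lemma 2(a) then rules out $\max_is_i/\tau_i>1$. Lemma 5(a), a finite cover and (14) give the matching uniform lower bound on $s_i$. Finally, $\|u_i-s_i\phi_i\|\le\zeta+4\delta\to0$ by Theorem 1(1). ∎

**Proof of Corollary 1.** Let $\mathcal E_t$ be the closed set of pairs that lie in a common component of $L_t$. The probabilities of $L_t$ and of $\mathcal E_t$ are monotone in $t$, so both are continuous outside a countable set.

At a continuity point, apply Theorem 2 with $t_1=t_2=t$. Apart from $o(n^2)$ pairs, each pair on which the partitions disagree either lies in $\mathcal E_{t_-}\setminus\mathcal E_{t_+}$ or has a member in $L_t\setminus L_{t_+}$. Apply the strong law for U-statistics, and let $t_\pm\to t$. ∎

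### C.6 Proof of Theorem 3

For $a\in\{0,\infty\}$ we have $L_t=\bigcap_{t'<t}L_{t'}$. For $a=\infty$ this holds because a path admissible at level $t$ remains admissible at slightly smaller levels. A decreasing intersection of compact connected sets is connected. Hence finitely many distinct components of $L_t$ lie in distinct components of $L_{t_-}$ for some $t_-<t$. By Theorem 2(a) and (b), they are recovered at every level in $(t_-,t)$.

**Part 3** follows by taking $a=0$ and $t=\sqrt2\ell$.

**Part 1.** Since $\{f=\ell\}$ is a compact regular hypersurface, $\{f<\ell\}$ has finitely many components. Their closures are disjoint and together form $\{f\le\ell\}$. If $\beta<1/\sqrt2$, every component filled in $L_\ell^\infty$ borders only one $A_k$. So the $A_k$ lie in distinct components of $L_\ell^\infty$, and the first paragraph applies.

**Part 2.** Let $O$ be a valley with $\inf_Of>\ell/\sqrt2$. It is bounded, and $\overline O$ has a bounded open neighbourhood $W$ with $\overline W\cap\{f\le\ell\}=\overline O$. Choose

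$$\ell<t<t_+<\min\Big\{\min_{\partial W}f,\ \sqrt2\inf_Of\Big\}.$$

The component of $\{f<t_+\}$ containing $\overline O$ lies in $W$, and hence in $L_{t_+}^\infty$. It contains parts of positive probability of two different $A_k$. By Theorem 2(a), recovery fails for all $\gamma\ge\gamma_n(t)$.

On the other hand, a boundary point of an unbounded component of $\{f<\ell\}$ belongs to some $A_k$ and to the open set $U_t$. So $A_k\setminus L_t^\infty$ has positive probability. By Theorem 2(c), the sample points of $A_k$ do not lie in one cluster for any $\gamma\le\gamma_n(t)$. ∎

### C.7 Proof of Proposition 1

Fix a smooth profile $\pi$ on $[0,\infty)$ that equals $2$ near $0$ and on $[1,\infty)$, with a single dip of minimum $\beta$ in between. For $r\in(0,1)$, let $f_r(x)=\pi(|x|/r)$ when $|x|\le4$, and let $f_r$ decrease smoothly and radially to zero on $4\le|x|\le5$. Arrange that $1$ is a regular value.

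Take $f=f_r/\int f_r$ and $\ell=1/\int f_r$. The level set consists of a small ball and a surrounding annulus. The constants below do not depend on $r$, once $n$ is large.

Suppose all sample points of the annulus share a centroid $v$. By Lemma 1(a), all centroids are bounded. Choose two small balls in $\{2<|x|<3\}$ whose images under $\phi$ have convex hulls at positive distance. Each ball contains at least $cn$ points. By the counts in Appendix B, the edges leaving it have total weight at most $Cn^2\varepsilon^{d+1}$. Summing (5) over each ball places its mean feature within $C\gamma n\varepsilon^{d+1}$ of $v$. Hence

$$\gamma n\varepsilon^{d+1}\ge c.\tag{15}$$

Let $Y=\sum_{|X_i|<r}\|u_i-v\|$, and let $Q$ be the sum of $w_{ij}\|u_i-u_j\|$ over pairs of sample points in $B(0,4)$. Pair (5) with $u_i-v$ and sum over $|X_i|<r$. Since $u_j=v$ for $r\le|X_j|\le4$, this gives

$$\gamma Q\le\big(C+\gamma ne^{-1/\varepsilon^2}\big)Y.\tag{16}$$

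Tile space by cubes of side $\varepsilon$. Each cube in $B(0,2)$ contains between $cn\varepsilon^d$ and $Cn\varepsilon^d$ points. The averages of $\|u_i-v\|$ over two adjacent cubes therefore differ by at most $C(n\varepsilon^d)^{-2}$ times the part of $Q$ between those cubes. Each row meets $B(0,r)$ in $O(r/\varepsilon)$ cubes, and the average vanishes just outside that ball. Summing along rows gives

$$Y\le\frac{Cr}{n\varepsilon^{d+1}}\,Q.$$

Together with (15) and (16), this yields $Y\le CrY$. For small fixed $r$ we get $Y=0$. The inner ball then also has centroid $v$, so recovery fails. ∎
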